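# Random Points with Limited Independence in Isotropic Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be an isotropic convex body with $n$ large, let $k\ge2$ be even, and let $\delta$ be small. We show that the number of $k$-wise independent uniform points that guarantees approximation of the inertia tensor of $K$ within relative error $\delta$, with probability $1/2$, is of order
$$\delta^{-2}\,n^{1+2/k}.$$
The constants depend neither on $K$ nor on $k$. The new part is the lower bound. In particular, a number of points linear in $n$ suffices exactly when $k$ is at least of order $\log n$.

We determine how much independence is needed to recover the inertia tensor of a convex body from random points. Let $K\subset\mathbb R^n$ be a convex body of volume 1, with barycentre 0 and
$$\int_K\langle x,y\rangle^2dx=L^2|y|^2\qquad(y\in\mathbb R^n).$$
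A *$k$-wise independent sample* of $K$ is a random sequence $x_1,\dots,x_m$ in which any $k$ or fewer terms are independent and uniform in $K$. Its error is
$$D=\sup_{|y|=1}\Big|\frac1{L^2m}\sum_{i=1}^m\langle x_i,y\rangle^2-1\Big|.$$
Constants $c,C,n_0$ are positive and absolute unless a dependence is shown, and may change from line to line.

**Proposition.** *Let $n>n_0$, let $k\ge2$ be even, and let $m\ge n^{1+2/k}$. Put*
$$\sigma=n^{1/k}\sqrt{n/m}.\tag{1}$$
*For every $K$ as above, the following hold.*

(i) *Every $k$-wise independent sample of size $m$ satisfies $(\mathbb ED^2)^{1/2}\le C\sigma$.*

(ii) *Some such sample satisfies $\mathbb ED\ge c\sigma$.*

(iii) *If $0<\eta<1$, $n>n_0(\eta)$ and $m\ge C(\eta)n^{1+2/k}$, then some such sample satisfies $D>c(\eta)\sigma$ with probability $>1-\eta$.*

Thus, for $\delta<c$, the size from which on every $k$-wise independent sample has $D\le\delta$ with probability at least $1/2$ is of order $\delta^{-2}n^{1+2/k}$.

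Kannan, Lovász and Simonovits [8] showed that $C(\delta)n^2$ points suffice, a bound that needs only pairwise independence. For independent points, Bourgain [4] reduced this to $C(\delta)n(\log n)^3$. After improvements by Rudelson [11] and others, Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1, 2] reached the optimal $Cn/\delta^2$. The Proposition shows that $n^2$ is optimal under pairwise independence for every body. It also shows that Bourgain's bound needs $k\ge(\frac23-o(1))\log n/\log\log n$, and that the linear bound needs $k\ge c\log n$.

Part (i) is the usual trace argument combined with [2]. The closest lower bound we know is that of Doron, Murtagh, Vadhan and Zuckerman [6], for $k$-wise independent sampling of the edges of a graph. It uses particular graphs of large girth, and in general matches the exponent $2/k$ only up to a constant factor. We know of no earlier lower bound of this kind for convex bodies.

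For (ii), we give a Gaussian matrix a large singular value and move the others so that $k+1$ spectral moments are preserved. Any $k$ columns are then very nearly independent (Lemmas 1–4). Duality makes them exactly independent (Lemmas 5 and 6). Finally we transport them to $K$, using the boundedness of $L$ proved by Klartag and Lehec [9] (Lemma 7).

Up to the end of Lemma 6 we work with complex $n\times m$ matrices. We assume that $k\ge2$, $m\ge100n$ and $s\ge s_0$, where $s_0$ is a large constant, and that one of the following holds:
$$\text{(A)}\ \ k\text{ is even},\ \ s^k\le n,\ \ s^2n\le m;\qquad\qquad\text{(B)}\ \ s^{k+2}\le n.$$
Case (B) is needed only for the final remark. Put $\Lambda=\log m$. In both cases
$$s^k\le n,\qquad s^{k+2}\le m,\qquad s^2\le\sqrt m,\qquad k+2\le\Lambda.\tag{2}$$
Increasing $s_0$ makes $n$, $m$ and $n/k$ as large as we wish.

Let $\gamma$ be the law of a matrix $X$ with independent standard complex Gaussian entries, $\mathbb E|X_{ab}|^2=1$. Unmarked integrals and the norms $\|\cdot\|_p$ refer to $\gamma$. Write the eigenvalues of $XX^*$ as $m+y_i\sqrt{nm}$, $1\le i\le n$.

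**Lemma 1.** *There is a measurable map $y\mapsto\tilde y\in\mathbb R^n$, with $m+\tilde y_i\sqrt{nm}\ge0$, such that the numbers $\delta_q=\sum_i(\tilde y_i^{\,q}-y_i^q)$ satisfy*
$$\delta_q=0\quad(q\le k+1),\qquad|\delta_q|\le(20s)^q\quad(\text{all }q),\tag{3}$$
*and $\tilde y_1=c_1s$ with probability at least $0.9$. Here $c_1>0$ is absolute.*

**Proof.** By bidiagonalization [7], $XX^*$ has the same spectral law as $BB^T$, where $B$ is an $n\times n$ lower bidiagonal matrix with independent positive entries. The squares $B_{ii}^2$ and $B_{i+1,i}^2$ are Gamma variables with parameters $m-i+1$ and $n-i$. So we may regard $y$ as the spectrum of the tridiagonal matrix $J=(BB^T-mI)/\sqrt{nm}$. By Bernstein's inequality, with probability at least $0.9$ all entries of $J$ have modulus at most 2, and $J_{i,i+1}\ge1/4$ for $i\le n/2$.

In that case $|y_i|\le6$. Moreover, if $f$ is a monic polynomial of degree $d\le k$, then
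$$\sum_if(y_i)^2\ge\sum_{i\le n/3}f(J)_{i,i+d}^2=\sum_{i\le n/3}(J_{i,i+1}\cdots J_{i+d-1,i+d})^2\ge\frac n4\,16^{-k}.$$
The orthonormal polynomials of degree $\le k$ for the empirical measure of the $y_i$ therefore have leading coefficients at most $C^k$. Their zeros lie in $[-6,6]$, so all their coefficients are bounded by $C^k$. Hence
$$\max_i|y_i|\le6,\qquad\|H^{-1}\|\le C^k,\quad\text{where }H=\Big(\frac1n\sum_iy_i^{a+b}\Big)_{0\le a,b\le k}.\tag{4}$$

If (4) fails, put $\tilde y=y$. Suppose it holds. Since $n\ge s_0^k$, the matrix $H'$ obtained by omitting $i=1,2$ from the sum also satisfies $\|H'^{-1}\|\le C^k$. For $t\in\mathbb R^{k+1}$ put $f_t(y)=\sum_{b=0}^kt_by^b$ and
$$\Phi_q(t)=\frac1{qn}\sum_{i\ge3}\big((y_i+f_t(y_i))^q-y_i^q\big),\qquad1\le q\le k+1.$$
Then $\Phi(0)=0$, and the differential of $\Phi$ at 0 is $H'$. On a ball $|t|\le c^k$ we have $|f_t(y_i)|\le1$, and the second derivatives of $\Phi$ are bounded by $C^k$. So there is an absolute $c_0>0$ such that, for $|v|\le c_0^k$, the iteration $t\mapsto t-H'^{-1}(\Phi(t)-v)$ started at 0 converges in this ball to a solution of $\Phi(t)=v$.

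Put $\tilde y_1=c_1s$. Put $\tilde y_2=-c_1s$ in case (A) and $\tilde y_2=0$ in case (B). Take
$$v_q=\frac{y_1^q+y_2^q-\tilde y_1^{\,q}-\tilde y_2^{\,q}}{qn}.$$
If $c_1s\ge6$, then $|v_q|\le12c_1^k$ for $q\le k+1$. In case (A) this uses the cancellation of the two new terms at the odd power $k+1$. For small $c_1$ we can therefore solve $\Phi(t)=v$, and we put $\tilde y_i=y_i+f_t(y_i)$ for $i\ge3$.

This gives the first part of (3). For $q\ge k+2$ we have $|\delta_q|\le2s^q+2n7^q\le(20s)^q$. Nonnegativity follows from $m\ge100n$ and, in case (A), from $s^2n\le m$. □

Let $X'$ have squared singular values $m+\tilde y_i\sqrt{nm}$, with left and right unitary factors that are Haar distributed and independent of each other and of $\tilde y$. Let $\mathcal H_p$ be the span of the products of Hermite polynomials of total degree $p$ in the standardized real coordinates of $X$.

**Lemma 2.** *Let $P\in\mathcal H_{2d}$ depend on at most $k+2$ columns. Then $\mathbb EP(X')=0$ for $1\le d\le k+1$, and*
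$$|\mathbb EP(X')|\le(Cs^2d/m)^{d/2}\|P\|_2\qquad(d\ge k+2).\tag{5}$$

**Proof.** We use the classical Laguerre polynomials of matrix argument. Let $\pi_l$ be the orthonormal polynomials for the Gamma law with parameter $m-n+1$, written in the variable $y=(\lambda-m)/\sqrt{nm}$. They satisfy
$$y\pi_l=a_{l+1}\pi_{l+1}+b_l\pi_l+a_l\pi_{l-1},\qquad a_l=\sqrt{\frac{l(l+m-n)}{nm}},\quad b_l=\frac{2l+1-n}{\sqrt{nm}}.\tag{6}$$
For a partition $\kappa$ with at most $n$ parts, put
$$\ell_\kappa(y)=\frac{\det[\pi_{n+\kappa_a-a}(y_i)]_{a,i\le n}}{\det[\pi_{n-a}(y_i)]_{a,i\le n}}.$$
These are symmetric polynomials of degree $|\kappa|$. They are orthonormal, by the formula for the eigenvalue density and Andréief's identity. Viewed as functions of $X$, those with $|\kappa|=d$ thus form an orthonormal basis of the $U(n)\times U(m)$-invariant part of $\mathcal H_{2d}$. Averaging $P$ over this group gives
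$$\mathbb EP(X')=\sum_{|\kappa|=d}\langle P,\ell_\kappa\rangle\,\mathbb E\ell_\kappa(\tilde y).\tag{7}$$
For $1\le d\le k+1$, (3) gives $\ell_\kappa(\tilde y)=\ell_\kappa(y)$, which has mean zero. Now let $d\ge j:=k+2$, and let $P$ depend on the matrix $Y$ of the first $j$ columns. We estimate the two factors in (7).

Put $(t)_\kappa=\prod_a\prod_{b=1}^{\kappa_a}(t-a+b)$. The top degree part of $\ell_\kappa$ is the Schur polynomial of index $\kappa$ in the eigenvalues of $XX^*$, divided by $\sqrt{(n)_\kappa(m)_\kappa}$. An element of $\mathcal H_{2d}$ is determined by its top degree part. Conditioning on $Y$ acts on that part by setting the other columns equal to 0, as one checks on Hermite products.

Consequently $\mathbb E[\ell_\kappa\,|\,Y]=0$ if $\kappa$ has more than $j$ parts. Otherwise it equals $\sqrt{(j)_\kappa/(m)_\kappa}$ times the corresponding basis element for the $j\times n$ matrix $Y^*$. Since $(j)_\kappa/(m)_\kappa\le(4d/m)^d$, Bessel's inequality gives
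$$\sum_{|\kappa|=d}\langle P,\ell_\kappa\rangle^2\le(4d/m)^d\|P\|_2^2.\tag{8}$$

Let $\sum'$ denote summation over partitions with at most $j$ parts, and put $w=1/(160s)$. We claim that
$${\sum}'w^{2|\kappa|}\ell_\kappa(\tilde y)^2\le4^j\,{\sum}'w^{2|\kappa|}\ell_\kappa(y)^2.\tag{9}$$
The right side has expectation at most $2\cdot4^j$. So (7), (8), (9) and the Cauchy–Schwarz inequality imply (5).

To prove (9), for a Laurent series $h(z)$ at infinity let $h_l$ be the coefficient of $z^{-1}$ in $h\pi_l$. Put $\chi(z)=\prod_i(z-y_i)$ and $h^b=z^{b-1}/\chi$. For distinct $y_i$, the residue formula gives
$$h^b_l=\sum_i\frac{y_i^{b-1}\pi_l(y_i)}{\chi'(y_i)},\qquad\text{and so}\qquad\ell_\kappa(y)=\frac{\det[h^b_{n+\kappa_a-a}]_{a,b\le n}}{\det[h^b_{n-a}]_{a,b\le n}}.$$
Now $h^b_{n-a}=0$ for $b<a$, and $h^a_{n-a}$ is the leading coefficient of $\pi_{n-a}$. If $\kappa$ has at most $j$ parts, it follows that
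$$\ell_\kappa(y)=\mathrm{const}\cdot\det[h^b_{n+\kappa_a-a}]_{a,b\le j},\tag{10}$$
with a constant independent of $\kappa$ and $y$. By continuity (10) holds for all $y$.

Fix $l_0>n$. Consider the series $h=O(z^{-(n-j)-1})$, modulo those that are $O(z^{-l_0-2})$, with the Euclidean norm
$$\|h\|^2=\sum_{l=n-j}^{l_0}w^{2l}h_l^2.$$
For $l\ge n/2$ we have $\frac12\le a_l\le a_{l+1}$ and $0\le b_l\le2a_{l+1}$. So if $g=h/z$, then $g_l=0$ for $l\le n-j$, and (6) gives
$$|g_{l+1}|\le2|h_l|+2|g_l|+|g_{l-1}|\qquad(l\ge n-j).$$
Hence $\|g\|\le2w\|h\|+(2w+w^2)\|g\|$, and multiplication by $1/z$ has norm at most $4w=1/(40s)$.

Replacing $y$ by $\tilde y$ multiplies each $h^b$ by $\exp\big(\sum_q\delta_qz^{-q}/q\big)$. By (3), this operator has norm at most $\exp(\sum_q2^{-q}/q)=2$. It therefore increases $\|h^1\wedge\dots\wedge h^j\|^2$ by a factor of at most $4^j$. By (10), this squared norm is a fixed multiple of ${\sum}'w^{2|\kappa|}\ell_\kappa(y)^2$, restricted to $n+\kappa_1-1\le l_0$. Letting $l_0\to\infty$ proves (9). □

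We will also need pointwise estimates. For $t\le k+2$, let $\mathcal O_t$ be the set of $n\times t$ matrices with orthogonal columns of length $\sqrt n$. In the Hilbert–Schmidt distance, the singular value decomposition gives
$$\operatorname{dist}(Y,\mathcal O_t)^2\le R(Y):=\frac1n\|Y^*Y-nI\|_{HS}^2.\tag{11}$$

**Lemma 3.** *Let $P$ be a polynomial of degree at most $p$ in the real coordinates of $\mathbb C^{n\times t}$, with values in a Hilbert space. Suppose that $|P|$ is invariant under left multiplication by $U(n)$. If $\Delta\ge2t$ and $\operatorname{dist}(Y,\mathcal O_t)\le\Delta$, then*
$$|P(Y)|\le2\min\big((1+3\Delta)^p,\ e^{3\Delta\sqrt p}\big)\|P\|_2.$$

**Proof.** A Gaussian $n\times t$ matrix $Z$ has $\mathbb ER(Z)=t^2$, so it is within $\Delta$ of $\mathcal O_t$ with probability at least $3/4$. Since $U(n)$ acts transitively on $\mathcal O_t$, some rotation of $Y$ is then within $2\Delta$ of $Z$. In standardized real coordinates this distance is at most $3\Delta$. On this event Taylor's formula gives
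$$|P(Y)|\le\sum_{q\le p}\frac{(3\Delta)^q}{q!}\,|\nabla^qP(Z)|_{HS}.$$
The Hermite expansion shows that $\mathbb E|\nabla^qP(Z)|_{HS}^2\le\frac{p!}{(p-q)!}\|P\|_2^2$. Integrate over the event, and use
$$\frac1{q!}\sqrt{\frac{p!}{(p-q)!}}\le\min\Big(\binom pq,\frac{p^{q/2}}{q!}\Big).\qquad□$$

Write $z_1,\dots,z_m$ for the columns of a matrix. For $T\subset[m]$, let $E_T$ be conditional expectation under $\gamma$ given the columns in $T$. The Hoeffding components of a function $F$ are
$$F_U=\sum_{V\subset U}(-1)^{|U\setminus V|}E_VF.$$
Thus $F_U$ collects the Hermite terms of $F$ that involve exactly the columns in $U$. Define the events
$$B_{\{i\}}=\big\{\,\big||z_i|-\sqrt n\big|>\Lambda^2\big\},\qquad B_{\{i,i'\}}=\big\{|\langle z_i,z_{i'}\rangle|>\Lambda^2|z_i||z_{i'}|/\sqrt n\big\}.$$
Gaussian concentration controls the first. Given either column, the second has probability $(1-\Lambda^4/n)_+^{n-1}$. So, with $\tau$ always denoting a set of one or two indices,
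$$E_T1_{B_\tau}\le e^{-\Lambda^4/2}\qquad\text{if }\tau\not\subset T.\tag{12}$$

Let $G_T$ be the event that no $B_\tau$ with $\tau\subset T$ occurs, and put $G=G_{[m]}$. Suppose $|T|=t\le k+2$. Rescaling the columns to length $\sqrt n$ and using (11), we see that almost everywhere on $G_T$,
$$\operatorname{dist}\big((z_i)_{i\in T},\mathcal O_t\big)\le(\sqrt t+t)\Lambda^2\le2\Lambda^3.\tag{13}$$

**Lemma 4.** *Let $0<\varepsilon<1/10$, and let $s_0$ be large in terms of $\varepsilon$. There is a probability measure $\nu=\rho\gamma$, with $\rho$ bounded, such that*
$$\nu\big\{\|(z_1,\dots,z_m)\|^2\ge m+c\varepsilon s\sqrt{nm}\big\}\ge0.8,\tag{14}$$
*and such that, almost everywhere on $G_T$,*
$$E_T\big[(E_U\rho)^2\big]\le4,\qquad E_T\big[\rho_U^2\big]\le4\qquad(T\subset U,\ |U|\le k+2),\tag{15}$$
$$\sum_{U\supset T,\ 1\le|U|\le k}E_T\big[\rho_U^2\big]\le(6\varepsilon)^{2k}\binom m{|T|}^{-1/2}\qquad(|T|\le k).\tag{16}$$

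**Proof.** We truncate $X'$ and then add Gaussian noise. All the laws involved are symmetric, so the odd spaces $\mathcal H_p$ contribute nothing.

By Lemma 2 and (2), every polynomial $P$ in $k+2$ columns of degree at most $m^{1/4}$ satisfies
$$|\mathbb EP(X')|\le2\|P\|_2.\tag{17}$$
Apply this to $R^q$, with $R$ as in (11), $t=k+2$ and $q=\lceil\Lambda^8\rceil$. Hypercontractivity gives $\|R\|_{2q}\le Cq^2t^2\le C\Lambda^{18}$. By Markov's inequality and a union bound, outside an event of probability at most $e^{-\Lambda^8}$, every $k+2$ columns of $X'$ satisfy $R\le\Lambda^{20}$. Let $X''$ be $X'$ conditioned on this property. It is bounded, and its law is invariant under $U(n)$ and under sign changes of columns.

Put $\alpha_d=(s^2d/m)^{d/2}$ for $k+2\le d\le\Lambda^{20}$, and $\alpha_d=0$ otherwise. We claim that for $d\ge1$ and $P\in\mathcal H_{2d}$ depending on at most $k+2$ columns,
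$$|\mathbb EP(X'')|\le C_1^d\big(\alpha_d+e^{-\Lambda^7}\big)\|P\|_2,\tag{18}$$
with an absolute $C_1\ge1$. For $d\le\Lambda^{20}$, (17) and hypercontractivity give $\mathbb EP(X')^2\le2\cdot9^d\|P\|_2^2$. Then (18) follows from Lemma 2 and the Cauchy–Schwarz inequality on the discarded event. For $d>\Lambda^{20}$, average $P$ over $U(n)$ and apply Lemma 3 with $\Delta=\Lambda^{10}\le\sqrt d$. The resulting bound is $2e^{5d}\|P\|_2\le2e^{6d-\Lambda^7}\|P\|_2$.

Let $r^2=\varepsilon/C_1$, and let $\nu$ be the law of
$$Z=rX''+\sqrt{1-r^2}\,X_0,$$
where $X_0$ has law $\gamma$ and is independent of $X''$. The density $\rho$ is bounded because $X''$ is.

With probability at least $0.89$ there is a unit vector $v$, depending on $X''$, with $|X''^*v|^2=m+c_1s\sqrt{nm}$. Given $X''$, the variable $|Z^*v|^2$ then has mean $m+r^2c_1s\sqrt{nm}$ and variance at most $Csm$. Chebyshev's inequality gives (14).

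For $P\in\mathcal H_{2d}$ we have $\mathbb EP(Z)=r^{2d}\mathbb EP(X'')$. Let $|U|\le k+2$, and let $P_d$ be the component in $\mathcal H_{2d}$ of either $E_U\rho$ or $\rho_U$. Then (18) gives $\|P_d\|_2\le\varepsilon^d(\alpha_d+e^{-\Lambda^7})$ for $d\ge1$.

Regard $P_d$ as a polynomial in the columns in $T$, of degree at most $2p\le2d$, with values in $L^2$ of the other columns. Apply Lemma 3 with $\Delta=2\Lambda^3$, as (13) permits. Since $1+3\Delta\le\Lambda^4$ and $3\Delta\sqrt{2d}\le d+18\Lambda^6$, on $G_T$ we obtain
$$\big(E_T[P_d^2]\big)^{1/2}\le2\varepsilon^d\Lambda^{8p}\alpha_d+2(e\varepsilon)^de^{18\Lambda^6-\Lambda^7}.\tag{19}$$
The last terms, summed over $d\ge1$, contribute at most $e^{-\Lambda^6}$. Taking $p=d$ and using $\Lambda^{8d}\alpha_d\le(\Lambda^{36}/\sqrt m)^{d/2}\le1$ proves (15).

For (16), let $|T|=t$ and $|U|=u\le k$. By sign invariance, each Hermite term of $\rho_U$ has degree at least 2 in each column of $U$. So in (19) we may take $p=d-u+t$ when $t\ge1$, and $p=0$ when $t=0$. For $d=k+2+i\le\Lambda^{20}$ with $i\ge0$, (2) gives
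$$\binom mu\alpha_d^2\le\frac{d^{k+2}}{u!}\,m^{u-k}\Big(\frac d{\sqrt m}\Big)^i\le e^{2d}\Big(\frac{\Lambda^{20}}{\sqrt m}\Big)^{k-u+i}.$$
The second step uses $d^{k+2}/u!\le e^d(k+2)!/u!\le e^{2d}\Lambda^{k-u}$.

When $t\ge1$ we have $p=(k-u+i)+(t+2)$ and $t+2\le3t$. So for every $t\ge0$,
$$\binom mu^{1/2}\Lambda^{8p}\alpha_d\le e^d\Lambda^{24t}.$$
Summing (19) now gives
$$\Big(\binom muE_T[\rho_U^2]\Big)^{1/2}\le4(e\varepsilon)^{k+2}\Lambda^{24t}+m^{k/2}e^{-\Lambda^6}\le(3\varepsilon)^k\Lambda^{24t}.$$
There are $\binom mu\binom ut/\binom mt$ sets $U\supset T$ of size $u$. Since $\sum_{u\le k}\binom ut\le4^k$ and $\Lambda^{96t}\le\binom mt$, (16) follows. □

Say that $F$ has *order $k$* if it is a sum of functions of at most $k$ columns each. On the discrete cube, approximate $k$-wise independence can be made exact [3], and O'Donnell and Zhao [10] do so by duality, using $\|F\|_2\le e^k\|F\|_1$ for such $F$. We follow their use of duality. No comparison of these two norms holds in our setting, and the next lemma takes its place. The square function estimate in its proof goes back to Bourgain [5]. The rest is modelled on Fefferman's $H^1$–BMO inequality.

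**Lemma 5.** *For $|U|\le k$, let $\phi_U$ depend on the columns in $U$. Suppose that, almost everywhere,*
$$\sum_{U\supset T}E_T[\phi_U^2]\le\beta^2\binom m{|T|}^{-1/2}\qquad(|T|\le k).$$
*Then every bounded $F$ of order $k$ satisfies $\sum_U\int|F_U\phi_U|\le C^k\beta\|F\|_1$.*

**Proof.** Put $Q=\sum_UF_U^2$. We first show that
$$\int\sqrt Q\le C^k\|F\|_1.\tag{20}$$
Let $F^{(u)}=\sum_{|U|=u}F_U$, and let the random set $S$ contain each index independently with probability $p$. Averaging $E_SF$ over $S$ gives $\|\sum_up^uF^{(u)}\|_1\le\|F\|_1$ for $0\le p\le1$. A polynomial of degree $k$ bounded by 1 on $[0,1]$ has coefficients bounded by $C^k$. Hence $\|F^{(u)}\|_1\le C^k\|F\|_1$.

Now take $p=1/2$ and encode $S$ by random signs $\xi_i$. Then
$$E_SF^{(u)}=\sum_{|U|=u}F_U\prod_{i\in U}\frac{1+\xi_i}2$$
is a Walsh polynomial of degree $u$ with top coefficients $2^{-u}F_U$. Bonami's inequality gives $(\sum_{|U|=u}F_U^2)^{1/2}\le C^u\,\mathbb E_\xi|E_SF^{(u)}|$. Integrating and summing over $u$ proves (20).

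Put $Q_T=\sum_{V\supset T}F_V^2$. For $T\subset U$ put $Q_{T,U}=\sum_{V\cap U=T}F_V^2$. This is at most $Q_T$ and does not depend on the columns in $U\setminus T$. Also $\sqrt Q\le\sum_{T\subset U}\sqrt{Q_{T,U}}$. Therefore
$$\sum_U\int\phi_U^2\sqrt Q\le\sum_T\int\sqrt{Q_T}\sum_{U\supset T}E_T[\phi_U^2]\le\beta^2\sum_{t=0}^k\int\Big(\sum_{|T|=t}Q_T\Big)^{1/2}\le C^k\beta^2\int\sqrt Q.$$
Finally, two applications of the Cauchy–Schwarz inequality give
$$\sum_U\int|F_U\phi_U|\le\Big(\int\sqrt Q\Big)^{1/2}\Big(\sum_U\int\phi_U^2\sqrt Q\Big)^{1/2},$$
and (20) completes the proof. □

**Lemma 6.** *Under the standing assumptions, with $s_0$ a large absolute constant, there are $k$-wise independent standard Gaussian vectors $z_1,\dots,z_m\in\mathbb C^n$ such that, with probability at least $1/4$,*
$$\|(z_1,\dots,z_m)\|^2\ge m+cs\sqrt{nm}.$$

**Proof.** Take $\nu$ from Lemma 4, with $\varepsilon$ a small absolute constant. We show that
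$$\int_GF\,d\nu\le2\int F\qquad\text{for every bounded }F\ge0\text{ of order }k.\tag{21}$$
Assume $\int F=1$. Below, $o(1)$ denotes a quantity bounded by $e^{C\Lambda^2-\Lambda^4/4}$.

For $|S|\le k$ put $f_S=F_S1_{G_S}$, so that $\|f_S\|_1\le2^k$. The function $\tilde F=\sum_Sf_S$ has order $k$ and equals $F$ on $G$. Conditioning on the columns in $S$ and using (12) and (15), we get
$$\int_{G^c}|\tilde F|\,d\nu\le\sum_S\sum_{\tau\not\subset S}\int|f_S|\,1_{B_\tau}E_{S\cup\tau}\rho\le\sum_{S,\tau}2e^{-\Lambda^4/4}\|f_S\|_1=o(1).$$
The same holds with $\gamma$ in place of $\nu$. Hence $\|\tilde F\|_1\le1+o(1)$, and
$$\int_GF\,d\nu=\int\tilde F+\sum_{1\le|U|\le k}\int\tilde F_U\rho_U+o(1).\tag{22}$$

Split each integral in the sum according to $G_U$. We have
$$|\tilde F_U|\le\sum_{S\supset U}\sum_{V\subset U}E_V|f_S|,$$
and $E_V|f_S|$ vanishes off $G_V$. On $G_V$, the event $G_U$ can fail only through some $B_\tau$ with $\tau\not\subset V$. There, (12) and (15) give $E_V[|\rho_U|1_{G_U^c}]\le2me^{-\Lambda^4/4}$. So the sets $G_U^c$ contribute $o(1)$ to (22) in total.

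For the sets $G_U$, apply Lemma 5 to $\tilde F$, with $\phi_U=\rho_U1_{G_U}$ and $\phi_\varnothing=0$. Its hypothesis holds with $\beta=(6\varepsilon)^k$: on $G_T$ this is (16), and off $G_T$ all terms vanish. So (22) is at most $(1+(C\varepsilon)^k)(1+o(1))+o(1)$. This proves (21) if $\varepsilon$ is small and $s_0$ is then taken large.

Let $\Omega$ be the one-point compactification of $\mathbb C^n$. The sums of continuous functions of at most $k$ columns form a subspace of $C(\Omega^m)$ containing the constants. By (21), the functional
$$F\mapsto\int F-\frac12\int_GF\,d\nu$$
is positive on this subspace. By the Hahn–Banach and Riesz theorems, it is represented by a positive measure $\nu'$ on $\Omega^m$.

The measure $\nu'+\frac12\nu|_G$ has the same marginals as $\gamma$ on every $k$ columns. In particular, it is a probability measure carried by $(\mathbb C^n)^m$. By (12) and (15), $\nu(G^c)=o(1)$. So this measure gives the event in (14) probability at least $1/4$. □

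We return to $\mathbb R^n$. For unit vectors $\theta_1,\dots,\theta_m$, put
$$A=\frac nm\sum_{i=1}^m\theta_i\otimes\theta_i-I.$$

**Lemma 7.** *Let $n>n_0$, and let $\theta_1,\dots,\theta_m$ be $k$-wise independent and uniform on $S^{n-1}$. Then $K$ has a $k$-wise independent sample of size $m$ with $\mathbb ED\ge c\,\mathbb E\|A\|$.*

**Proof.** We first couple the sphere with $K/L$, by the computation used for Talagrand's transport inequality [12]. Let $g$ be standard Gaussian in $\mathbb R^n$, with density $\varphi$. Let $\Psi$ be the Knothe map sending $g$ to a uniform point of $K/L$, so that $\prod_i\partial_i\Psi_i=L^{-n}\varphi$. Integration by parts, the arithmetic-geometric mean inequality and Jensen's inequality give
$$\mathbb E\langle\Psi(g),g\rangle=\mathbb E\sum_i\partial_i\Psi_i(g)\ge n\exp\Big(\frac1n\mathbb E\log\big(L^{-n}\varphi(g)\big)\Big)=\frac n{L\sqrt{2\pi e}}.$$
By [9, Theorem 1.2], $L\le C$ for all $K$ and $n$. So, by the Cauchy–Schwarz inequality, the pair $\theta=g/|g|$, $\xi=\Psi(g)$ satisfies $\mathbb E\langle\xi,\theta\rangle^2\ge cn$. Consequently
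$$\beta:=\frac{\mathbb E\langle\xi,\theta\rangle^2-1}{n-1}\ge c.$$

Let $O$ be Haar distributed in $O(n)$ and independent of $(\theta_i)$. Given these, draw $\xi_1,\dots,\xi_m$ independently, with $\xi_i$ following the conditional law of $\xi$ given $\theta=O\theta_i$. The points $O\theta_i$ are $k$-wise independent and uniform on the sphere. So $x_i=L\xi_i$ is a $k$-wise independent sample of $K$.

Given $\theta_1,\dots,\theta_m$, the conditional mean of $O^T\xi_i\otimes O^T\xi_i$ is invariant under the stabilizer of $\theta_i$. Its trace is $n$, and its quadratic form at $\theta_i$ is $\mathbb E\langle\xi,\theta\rangle^2$. It therefore equals $I+\beta(n\theta_i\otimes\theta_i-I)$. Thus
$$\mathbb E\Big[O^T\Big(\frac1m\sum_i\xi_i\otimes\xi_i-I\Big)O\ \Big|\ \theta_1,\dots,\theta_m\Big]=\beta A.$$
The matrix inside the expectation has norm $D$, so Jensen's inequality finishes the proof. □

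**Proof of the Proposition.** (i) Put $S=\frac1{L^2m}\sum x_i\otimes x_i-I$, and let $S_0$ be the same matrix for independent points. Let $p=\min(k,2\lceil\log n\rceil)$, which is even. Each term in the expansion of $\operatorname{tr}S^p$ involves at most $k$ points, so
$$\mathbb ED^p\le\mathbb E\operatorname{tr}S^p=\mathbb E\operatorname{tr}S_0^p\le n\,\mathbb E\|S_0\|^p.$$
By [2, Theorem 1 and Example 2], for $m\ge n$ we have $\|S_0\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-c\sqrt n}$. By Borell's lemma, symmetrization and Khintchine's inequality, each entry of $S_0$ has $L^{2p}$ norm at most $Cp^3/\sqrt m$. Hence
$$(\mathbb E\|S_0\|^p)^{1/p}\le C\sqrt{\frac nm}+\frac{Cp^3n}{\sqrt m}\big(2e^{-c\sqrt n}\big)^{1/(2p)}\le C\sqrt{\frac nm}.$$
Since $n^{1/p}\le Cn^{1/k}$, (i) follows.

(ii) By Lemma 7, it suffices to find $k$-wise independent uniform points of the sphere with $\mathbb E\|A\|\ge c\sigma$. Put $n'=\lfloor n/100\rfloor$ and $s=(n')^{1/k}$, so that $s\ge cn^{1/k}$. Let $s_1\ge s_0$ be a large absolute constant.

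If $s<s_1$, take independent points. Then $\mathbb E|Ae_1|^2=(n-1)/m$ and $\mathbb E|Ae_1|^4\le Cn^2/m^2$. Hölder's inequality gives $\mathbb E\|A\|\ge c\sqrt{n/m}\ge c\sigma$.

If $s\ge s_1$, apply Lemma 6 in $\mathbb C^{n'}$, in case (A). Regard $\sqrt2z_i$ as a standard Gaussian vector in $\mathbb R^{2n'}$. Append independent Gaussian coordinates to obtain $k$-wise independent standard Gaussian vectors $g_i\in\mathbb R^n$. For a complex unit vector $v$, the sum $\sum|\langle z_i,v\rangle|^2$ is the mean of the values of the real form $\sum\langle g_i,\cdot\rangle^2$ at $v$ and at $\sqrt{-1}\,v$. So with probability at least $1/4$, the matrix $\frac1m\sum g_i\otimes g_i$ has an eigenvalue at least $1+cs\sqrt{n/m}$.

Put $\theta_i=g_i/|g_i|$. Pairwise independence, together with the independence of $|g_i|$ and $\theta_i$, gives
$$\mathbb E\Big\|\frac1m\sum_i(|g_i|^2-n)\,\theta_i\otimes\theta_i\Big\|_{HS}^2=\frac{2n}m.$$
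This matrix therefore has norm at most $7\sqrt{n/m}$ with probability at least $0.95$. If $s_1$ is large, we conclude that
$$\mathbb P\big(\lambda_{\max}(A)\ge cs\sqrt{n/m}\big)\ge1/5.\tag{23}$$
This proves (ii).

(iii) By (i) and the Paley–Zygmund inequality, the sample in (ii) has $D\ge c\sigma$ with probability at least an absolute $p_0>0$. Choose $N=N(\eta)$ with $(1-p_0)^N<\eta/2$. Put $M=\lfloor m/N\rfloor$, which is at least $n^{1+2/k}$ if $C(\eta)$ is large. Join $N$ independent such samples of size $M$, and add independent uniform points to reach size $m$. The result is $k$-wise independent.

Let $W=\sum_i(L^{-2}x_i\otimes x_i-I)$, and let $W_l$ be the part of this sum coming from block $l$. With probability greater than $1-\eta/2$, some $l$ satisfies
$$\|W_l\|\ge a:=c\,n^{1/k}\sqrt{nM}.$$
Choose a unit vector $v_l$, depending only on block $l$, with $|\langle W_lv_l,v_l\rangle|=\|W_l\|$. Given that block, $\langle(W-W_l)v_l,v_l\rangle$ has mean 0 and variance at most $Cm$, by pairwise independence and Borell's lemma. The probability that its modulus exceeds $a/2$ for some $l$ is at most $CN^2/n<\eta/2$. So with probability greater than $1-\eta$,
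$$D=\frac{\|W\|}m\ge\frac a{2m}>c(\eta)\sigma.\qquad□$$

**Remark.** The closing remark of [4] bounds the operator norm of a square matrix with independent $\psi_1$ columns. For columns uniform on $S^{n-1}$ it gives a bound independent of $n$. This too requires $k\ge c\log n$. Indeed, for every $k\ge2$, even or odd, there are $k$-wise independent uniform points $\theta_1,\dots,\theta_n\in S^{n-1}$ such that
$$\mathbb P\big(\|(\theta_1,\dots,\theta_n)\|\ge c\,n^{1/(2k+4)}\big)\ge1/5.\tag{24}$$
To see this, repeat the proof of (23) with $m=n$ and $s=(n')^{1/(k+2)}$, using case (B) of Lemma 6. When $s<s_1$, (24) is trivial, because the norm is at least 1.

For even $k$, the trace argument in (i) shows that the exponent in (24) cannot exceed $1/(2k)$. We do not determine the best exponent. Nor do we determine the sample size for odd $k\ge3$, which the Proposition places between its values for $k+1$ and $k-1$.
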